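# Bayesian Quantification at Every Black-Box Resolution

Claude

*Autonomous unpublished manuscript*

## Abstract

Class prevalences in an unlabeled data set can be inferred from the outputs of a black-box classifier, and finer outputs carry more information. The usual Bayesian model, with Dirichlet priors on the confusion matrix, cannot use this information safely: we show that it can be inconsistent when the number of outputs is comparable with the sample size. We introduce a Bayesian model whose size does not depend on the number of outputs.

We assume a fixed number of classes, prevalences bounded away from zero, and Poisson labeled and unlabeled sample sizes of the same order $n$. For every sequence of discrete black boxes, we prove that the new posterior satisfies a Bernstein–von Mises theorem, with exact asymptotic coverage, whenever it concentrates at all. We then determine the local minimax risk of quantification on arbitrary alphabets at the $\sqrt n$ scale, including its constant. Whenever this risk is finite for all prevalences, the posterior attains it as its one tuning parameter, a block length, grows.

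## 1 Introduction

Suppose a clinic wants to know how common several diseases are among its current patients. It has their symptom records $X$, and an older data set in which the diagnosis $Y$ was confirmed. If each disease still produces symptoms in the same way, the two populations share $P(X\mid Y)$ and differ only in $P(Y)$. This is *prior probability shift*, and estimating the new prevalence vector $\pi'$ is called *quantification* (Forman, 2008).

Modeling $P(X\mid Y)$ is rarely practical. Ziegler and Czyż (2023) therefore pass the features through a black box $f$ with $K$ possible outputs and put Dirichlet priors on the confusion matrix $\varphi=P(f(X)\mid Y)$. They prove that the posterior mode is consistent for a fixed $\varphi$ of full rank. Two questions remain. Can the credible intervals be trusted? And how should $K$ be chosen, given that a coarse black box discards information?

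These questions are linked. The finest available output may be the complete list of answers to a questionnaire, so that most values occur only a few times. Then $\varphi$ cannot be estimated, its prior does not wash out, and classical efficiency bounds no longer describe what is achievable.

We remove the confusion matrix from the model. We pool the two data sets, cut the points with equal outputs into short blocks, and model only the pattern of known and unknown labels inside a block.

Under the sampling assumptions of Section 2 (a fixed number of classes, each with order $n$ labeled and unlabeled points), our contributions are:

1. **Calibration.** For any sequence of discrete black boxes and any fixed block length, if the block posterior concentrates, then it is asymptotically Gaussian and has correct frequentist coverage. No condition on $K$ or $\varphi$ is needed (Theorem 2.1).
2. **Optimality.** We find the exact local minimax risk at the $\sqrt n$ scale for arbitrary alphabets. When it is finite for all prevalences, the block posterior attains it as the block length grows (Theorem 2.2).
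3. **No asymptotic loss from approximation.** For fixed, linearly independent class distributions, sorting by an injective score and letting the block length grow recovers the efficiency bound of the complete features (Theorem 2.3).
4. **Failure of the Dirichlet model.** Its posterior can be inconsistent even when the black box separates the classes perfectly (Proposition 3.1).

## 2 Bayesian Quantification with Blocks

Labels take values in $\mathcal Y=\{1,\dots,L\}$ with $L\ge2$, and class $l$ generates features from a distribution $P_l$. The labeled and unlabeled points of class $l$ are independent samples from $P_l$ whose sizes are Poisson with means $n\mu_l$ and $n\mu'_l$. The target is $\pi'^*=\mu'/\sum_l\mu'_l$. Products and quotients of vectors are entrywise, and $|\cdot|$ is the Euclidean norm.

**Standing assumption.** The number $L$ is fixed, $n\to\infty$, and the entries of $\mu,\mu'$ stay in a compact subset of $(0,\infty)$. The vectors $\mu,\mu'$, the distributions $P_l$ and the black box may all change with $n$.

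Poisson sizes are a convenience. From a sample of fixed size $N$ one can keep the first $\mathrm{Poisson}(N-N^{2/3})$ points, which reproduces our setting outside an event of vanishing probability.

The black box $f$ is fixed in advance or trained on independent data. It is *discrete* if it has $K\le\infty$ outputs, and we then write $\varphi_{lk}=P_l(f=k)$.

### 2.1 Pooling the Data Sets

Put
$$\rho=\mu+\mu',\qquad h^*=\mu'/\rho,\qquad a^*=\mu'/\mu .$$
The data can equivalently be generated in two stages. First draw a fully labeled pooled sample with expected class sizes $n\rho_l$. Then hide each label independently, with probability $h_l^*$ if the label is $l$. The first stage may be arbitrarily complicated, but the second has only $L$ parameters.

Fix a block length $b$. For a discrete black box, order the pooled points with a given output at random and cut them into consecutive blocks of length $b$, with at most one shorter block. Do this for every output. The construction does not look at which labels are hidden, so hiding remains independent given the blocks.

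### 2.2 The Block Model

A block of length $s\le b$ has a *label pattern* $y\in\mathcal Y^s$ and an *observed pattern* $o\in(\mathcal Y\cup\{?\})^s$, in which hidden labels are replaced by $?$. The model $\mathcal M_{\rm block}$ is
$$
\begin{aligned}
r&\sim\mathrm{Dirichlet}(1,\dots,1)&&\text{on all label patterns of length at most }b,\\
h_l&\sim\mathrm{Uniform}(0,1)&&\text{independently for }l\in\mathcal Y,\\
y\mid r&\sim\mathrm{Categorical}(r)&&\text{independently for each block},\\
o_i\mid y,h&=\ ?\ \text{ with probability }h_{y_i}&&\text{and }y_i\text{ otherwise, independently},\\
\pi'\mid Z&\sim\mathrm{Dirichlet}(1+Z),
\end{aligned}
$$
where $Z_l$ is the number of hidden labels equal to $l$. The last line is the usual flat-prior update for $\pi'$ when these labels are known.

This is a working model: real blocks need not be identically distributed. All our guarantees are proved under the true sampling process.

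### 2.3 Fast Inference

The counts $F_o$ of blocks with observed pattern $o$ are sufficient in $\mathcal M_{\rm block}$. A Gibbs sampler alternates between splitting each $F_o$ multinomially among the compatible label patterns and drawing $r$ and $h$ from Dirichlet and Beta distributions. The number of random draws per sweep depends on $L$ and $b$, but not on $n$ or $K$.

### 2.4 Asymptotic Guarantees

Write $a=h/(1-h)$ and let $B_a(y,o)$ be the probability that $y$ is observed as $o$. Let
$$\mathcal U_a=\{\psi: B_a\psi=0\}$$
be the space of functions of $o$ with mean zero under every label pattern. The derivative of $B_a$ at $a^*$, in direction $v$ for $\log a$, is
$$\dot B_v(y,o)=B_{a^*}(y,o)\sum_i v_{y_i}\big(\mathbf 1\{o_i=\,?\}-h^*_{y_i}\big).$$
For a row vector $\nu\ge0$ of weights on label patterns, define the information matrix $I(\nu)$ by
$$v^\top I(\nu)v=\sup_{\psi\in\mathcal U_{a^*}}\big\{2\,\nu\dot B_v\psi-\nu B_{a^*}\psi^2\big\}.\tag{1}$$
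This is the information about $\log a$ that remains when the pattern frequencies are unknown. It is additive over pattern lengths. Finally, put
$$J=\operatorname{diag}(\pi'^*)-\pi'^*\pi'^{*\top},\qquad D=\operatorname{diag}(1/\mu),\qquad H=\Big\{x:\sum_lx_l=0\Big\}.$$

**Theorem 2.1 (Calibration).** *Fix $b$ and take any sequence of discrete black boxes. Let $\nu_y$ be the number of blocks with true label pattern $y$, and let $I_n=I(\mathbb E\nu)$.*

*(a) Suppose $\lambda_{\min}(I_n)\to\infty$. Then $V_n=J(I_n^{-1}-D/n)J$ is positive definite on $H$ for large $n$, and there are random centers $\hat\pi'$ such that:*

- *the posterior law of $V_n^{-1/2}(\pi'-\hat\pi')$ converges weakly, in probability, to the standard normal law on $H$;*
- *the sampling law of $V_n^{-1/2}(\hat\pi'-\pi'^*)$ converges weakly to the same law.*

*In particular, equal-tailed credible intervals for each prevalence have asymptotically exact coverage.*

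*(b) Suppose $\lambda_{\min}(I_n)$ stays bounded. Then, for every $\epsilon_n\to0$, the largest posterior probability that $\pi'$ lies in a ball of radius $\epsilon_n$ tends to zero in probability.*

If the posterior concentrates around any points, right or wrong, then (b) cannot hold along a subsequence, so (a) applies.

To describe the best possible accuracy, let $t_k=n\sum_l\rho_l\varphi_{lk}$ be the expected number of pooled points with output $k$. For $t_k>0$, let $\eta_{kl}=n\rho_l\varphi_{lk}/t_k$ be their class probabilities. Define
$$\Gamma_n=\frac1n\sum_kt_k\,\delta_{(t_k,\eta_k)},$$
a measure on the product of $[0,\infty]$ and the closed simplex. We call $(\mu,\mu',\Gamma_n)$ the *profile* of the problem.

More generally, a profile is any triple $(\mu,\mu',\Gamma)$ with $\mu,\mu'>0$ and $\int\eta\,d\Gamma=\mu+\mu'$, with the weak topology on $\Gamma$. By compactness, every sequence of problems has a subsequence whose profiles converge. Define
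$$
\mathcal I=\sum_{s\ge1}I(\nu^{(s)})+\int_{\{t=\infty\}}i(\eta)\,d\Gamma,\tag{2}
$$
where, for $y\in\mathcal Y^s$,
$$\nu^{(s)}_y=\int_{\{t<\infty\}}\frac{e^{-t}t^{s-1}}{s!}\prod_{j=1}^s\eta_{y_j}\,d\Gamma,\qquad i(\eta)=\frac{(h^*\eta)(h^*\eta)^\top}{a^{*\top}\eta}.$$
The integral in (2) is the classical information in frequent outputs. The series is the information in outputs seen a bounded number of times.

The local minimax risk for $u^\top\pi'^*$ at a profile is
$$\mathcal R_u=\inf_U\ \sup_M\ \liminf_{n\to\infty}\ \inf_T\ \sup\ \mathbb E\min\big\{n(T-u^\top\pi'^*)^2,\,M\big\}.\tag{3}$$
Here $U$ ranges over neighborhoods of the profile, $T$ over all estimators based on the outputs and the known labels, and the last supremum over all discrete problems with profile in $U$.

**Theorem 2.2 (Optimality).**

*(a) If $\mathcal I$ is invertible, then $\mathcal R_u=u^\top Vu$ for every $u$, where*
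$$V=J(\mathcal I^{-1}-D)J.$$
*If $\mathcal I$ is singular, then $\mathcal R_u=\infty$ for some $u$.*

*(b) Suppose the profiles converge to one with invertible $\mathcal I$. Then Theorem 2.1(a) applies for all large $b$, and $\lim_b\lim_n nV_n=V$. Moreover, there is a single sequence $b_n\to\infty$, depending only on $L$, for which the conclusions of Theorem 2.1(a) hold with $V_n=V/n$ along every such sequence of problems.*

For a real-valued black box, we instead sort the pooled points by $f$, break ties at random, and cut the list into blocks of length $b$.

**Theorem 2.3 (Real-valued scores).** *Fix a measurable real-valued $f$. Suppose that $\mu,\mu'$ converge and that the laws of $f(X)$ in the $L$ classes converge in total variation to linearly independent laws $Q_l$. Put $\omega=\sum_l\rho_lQ_l$, $\eta_l=\rho_l\,dQ_l/d\omega$, and*
$$\mathcal I_f=\int i(\eta)\,d\omega,\qquad V_f=J(\mathcal I_f^{-1}-D)J.$$
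*For all large fixed $b$, the conclusions of Theorem 2.1(a) hold with matrices $V_n$ satisfying $\lim_n nV_n=V_f+O(b^{-1}\log b)$. The risk (3), taken over neighborhoods of $(\mu,\mu',Q_1,\dots,Q_L)$ in this topology, equals $u^\top V_fu$.*

Every standard Borel feature space has a measurable injection into $\mathbb R$. For such an $f$, the matrix $V_f$ is the bound for estimators that see the complete features. No smoothness or calibration of $f$ is required.

## 3 Examples

The following statements are proved in Appendix E.

### 3.1 A Perfect Black Box

**Proposition 3.1.** *Let $L=2$ and $\mu=\mu'=(1,1)$. Suppose class 1 always gives output $0$, and class 2 is uniform on $n$ other outputs. Give $\pi'$ a flat prior and the rows of $\varphi$ independent $\mathrm{Dirichlet}(\alpha_n,\dots,\alpha_n)$ priors. For every sequence $0<\alpha_n=o(n)$, the posterior of $\pi'$ is inconsistent.*

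This covers the flat prior as well as the common choice $\alpha_n=1/K$. By Proposition 3.3 below, the block posterior with $b=2$ is calibrated in this example and contracts at rate $n^{-1/2}$.

### 3.2 The Price of Rare Outputs

**Proposition 3.2.** *Let $L=2$ and $\mu=\mu'=(1,1)$. Suppose the classes are uniform on disjoint sets of $(2+o(1))n/t$ outputs each, with $0<t<\infty$. At the limiting profile, the local minimax risk for $\pi_1'^*$ is*
$$\frac18\Big(\frac2{e(t)}-1\Big),\qquad e(t)=\mathbb E\Big[1-\frac S{2^S-1}\Big],\quad S\sim1+\mathrm{Poisson}(t).$$

The classes are perfectly separated, so the classical bound is $1/8$ for every $t$. With one expected point per output, the true risk is about $5.9$ times larger.

### 3.3 More Outputs than Observations

**Proposition 3.3.** *Suppose $\|\varphi^\top x\|_1\ge\epsilon|x|$ for all $x$ and some fixed $\epsilon>0$. For $b=2$ there is $c>0$ with $\lambda_{\min}(I_n)\ge c\,n^3/(n+K)^2$. Hence, if $K=o(n^{3/2})$, Theorem 2.1(a) applies and the posterior contracts at rate $n^{-1/2}+Kn^{-3/2}$.*

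The exponent $3/2$ cannot be increased for any method. Deciding which of two separated classes generated a pure unlabeled sample already requires $n\gtrsim K^{2/3}$ in the worst case (Gerber et al., 2023, Table 2). Adding fresh points from both classes turns that problem into quantification with $\pi_1'^*\in\{1/3,2/3\}$.

## 4 Connections to Prior Work

Our starting point is the model of Ziegler and Czyż (2023), a Bayesian counterpart of the estimators of Lipton et al. (2018) and Vaz et al. (2019). They suggest in passing a parametrization by the ratio of the two prevalence vectors, which is proportional to our $a$. Fiksel et al. (2022) give asymptotic guarantees for a loss-based posterior. Moreo et al. (2026) use kernel density estimates and tune a posterior temperature on held-out data.

Efficiency for fixed feature distributions has been studied by Hall and Titterington (1984), Chow (2022) and Tian et al. (2023). The matrix $\mathcal I_f$ is an instance of the conditional moment bound of Chamberlain (1987), so the contribution of Theorem 2.3 is the posterior that attains it. To our knowledge, the information (2) and a calibration theorem covering arbitrary alphabets are new.

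Miller and Futoma (2023) make explicit the link between label shift and nonignorable missing data. Within one block, our hiding mechanism is the self-censoring model of Brown (1990) and Li et al. (2023), and the elements of $\mathcal U_a$ are inverse-probability estimating functions of the kind used there. In those papers the data arrive as vectors, whereas we create the vectors by matching. Matching on pooled features comes from two-sample testing (Rosenbaum, 2005), and grouping rare symbols by their counts goes back to Good (1953).

Proposition 3.1 is an incidental-parameter failure in the sense of Neyman and Scott (1948). Our lower bound treats these parameters as random, following Kiefer and Wolfowitz (1956). Shifting the nuisance parameter in a least favorable direction, as in Appendix B, is a standard route to Bernstein–von Mises theorems (Castillo and Rousseau, 2015). The additional difficulty here is that pattern counts and eigenvalues of $I_n$ may all have different orders.

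## 5 Discussion

The block model changes the role of the black box. It only has to say which points are alike, and its output probabilities are never estimated. A poor choice can widen the posterior, but under our assumptions it cannot make the posterior concentrate on a wrong value.

There are limitations. The results are asymptotic and keep $L$ fixed. The number of patterns grows exponentially in $b$, the sequence $b_n$ is not explicit, and we give neither simulations nor a mixing-time bound. We do not claim efficiency when the information is $o(n)$: for a very weak black box with few outputs, short blocks can lose much of the available information. Theorem 2.1(b) shows that the posterior stays diffuse, but does not assert coverage in that case.

### 5.1 Societal Impact

Overconfident prevalence estimates can mislead decisions in public health, and our results remove one source of overconfidence. They still require the distribution of $f(X)$ within each class to be the same in both populations. This assumption becomes stronger as $f$ becomes finer and should be checked in applications.

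## A Unbiased Functions of a Pattern

We first need four lemmas. In Appendices A and B, the positive constants $c,C$ may depend on $L$, $b$ and the bounds on $\mu,\mu'$, but never on $\nu$.

Write $B=B_{a^*}$, $\mathcal U=\mathcal U_{a^*}$ and $m=\nu B$. Let $\langle g,\psi\rangle=\sum_om_og(o)\psi(o)$, with seminorm $\|\cdot\|$. Let $|\cdot|_\infty$ be the maximum over all patterns, and $\|v\|_I^2=v^\top I(\nu)v$. Two facts will be used repeatedly:

- if $B(y,o)>0$, then $\nu_y\le Cm_o$;
- a fully observed pattern $y$ can only come from $y$ itself, so $(rB_a)_y=r_yB_a(y,y)$.

**Lemma A.1.** *For $a$ in a fixed compact subset of $(0,\infty)^L$, the $\langle\cdot,\cdot\rangle$-projection of $g$ onto $\mathcal U_a$ has a version $\psi\in\mathcal U_a$, linear in $g$, with $|\psi|_\infty\le C|g|_\infty$.*

*Proof.* The nonzero entries of $B_a$ are $\prod_ih_{y_i}/w_a(o)$, where $w_a(o)=\prod_{i:o_i\ne?}a_{o_i}$. Thus $\mathcal U_a=w_a\,\mathcal U_{(1,\dots,1)}$. Dividing by $w_a$ reduces the claim to a fixed subspace with arbitrary weights.

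For each of the finitely many possible supports of the weights, fix a matrix $X$ whose columns lie in this subspace and form a basis of its restriction to the support. By Cramer's rule and the Cauchy–Binet formula, the weighted least squares coefficient is a convex combination of the vectors $X_E^{-1}g_E$, over the invertible square row submatrices $X_E$ (Ben-Tal and Teboulle, 1990). There are finitely many of these matrices. ∎

Let $\tilde\ell_v$ be this projection of $\nu\dot B_v/m$ onto $\mathcal U$, with $0/0=0$. It attains the supremum in (1), and
$$\langle\tilde\ell_v,\psi\rangle=\nu\dot B_v\psi\quad(\psi\in\mathcal U),\qquad\|\tilde\ell_v\|=\|v\|_I,\qquad|\tilde\ell_v|_\infty\le C|v|.$$
The supremum can therefore be restricted to $\psi=w_{a^*}\psi_0$ with $\psi_0$ in a fixed compact set. Hence $I(\nu)$ is continuous in $(\nu,a^*)$ and Lipschitz in $\nu$. The Cauchy–Schwarz inequality gives
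$$I(\nu)\preceq\operatorname{diag}\big(n_lh_l^*(1-h_l^*)\big),\qquad n_l=\sum_y\nu_y\,\#\{i:y_i=l\}.\tag{4}$$

Define $\varepsilon_a(?)=1$ and $\varepsilon_a(l)=-a_l$. Under $B_a(y,\cdot)$ the coordinates $o_i$ are independent and $\varepsilon_a(o_i)$ has mean zero. So $\varepsilon_a(o_i)g(o)\in\mathcal U_a$ whenever $g$ does not depend on $o_i$. From now on, write $a=a^*(1+\delta)$.

**Lemma A.2.** *For every $a\in(0,\infty)^L$ there is a linear map $T_\delta:\mathcal U\to\mathcal U_a$ such that*
$$\|T_\delta\psi-\psi\|\le C|\delta|\,\|\psi\|,\qquad|T_\delta\psi-\psi|_\infty\le C|\delta|\,|\psi|_\infty,\qquad\langle1,T_\delta\psi\rangle=-\langle\tilde\ell_\delta,\psi\rangle .$$

*Proof.* Treat each pattern length separately. Let $o^i$ be $o$ with coordinate $i$ replaced by $?$, and put $(E_i\psi)(o)=\psi(o^i)$. Since $m_o\le Cm_{o^i}$, the operator $E_i$ is bounded in both norms.

The operators $\Pi_i=\varepsilon_{a^*}(o_i)E_i$ commute and satisfy $B\Pi_i=0$. For $\psi\in\mathcal U$, the function $\prod_i(1-\Pi_i)\psi$ lies in $\mathcal U$ and vanishes on every pattern containing $?$. Since $B(y,y)>0$, it vanishes everywhere. Telescoping gives
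$$\psi=\sum_i\varepsilon_{a^*}(o_i)\,g_i,\qquad g_i=E_i\prod_{j<i}(1-\Pi_j)\psi .$$
Set $T_\delta\psi=\sum_i\varepsilon_a(o_i)g_i$. The two bounds follow.

The difference $T_\delta\psi-\psi$ is exactly linear in $\delta$. Differentiating $B_aT_\delta\psi=0$ at zero therefore gives $BT_\delta\psi=-\dot B_\delta\psi$ for every $\delta$. Multiply by $\nu$. ∎

**Lemma A.3.** *For $|\delta|\le c$ there is $\chi\in\mathcal U_a$ with*
$$|\chi|_\infty\le C|\delta|,\qquad\|\chi-\tilde\ell_\delta\|\le C|\delta|\,\|\delta\|_I,\qquad(\gamma\nu)B_a=m(1+\chi),$$
*where $\gamma_y=(1+\chi(y))B(y,y)/B_a(y,y)=1+O(|\delta|)$.*

*Proof.* Let $\chi$ be the projection of $(\nu B_a-m)/m$ onto $\mathcal U_a$. Lemma A.1 gives the first bound. For $\psi\in\mathcal U_a$ we have $\langle1+\chi,\psi\rangle=\nu B_a\psi=0$. So $m(1+\chi)$ is a linear combination of the rows of $B_a$. Evaluating at fully observed patterns shows that the coefficients are $\gamma\nu$.

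For small $\delta$ the map $T_\delta$ is injective, hence bijective, as the two spaces have equal dimension. Write $\chi=T_\delta\chi_0$. For $\psi\in\mathcal U$,
$$\langle T_\delta\chi_0,T_\delta\psi\rangle=-\langle1,T_\delta\psi\rangle=\langle\tilde\ell_\delta,\psi\rangle .$$
Taking $\psi=\chi_0-\tilde\ell_\delta$ and using Lemma A.2 gives $\|\chi_0-\tilde\ell_\delta\|\le C|\delta|\,\|\chi_0\|$. Thus $\|\chi_0\|\le2\|\delta\|_I$, and the second bound follows. ∎

**Lemma A.4.** *For all $\nu,\nu'\ge0$,*
$$\big|\|v\|_{I(\nu)}-\|v\|_{I(\nu')}\big|\le C|v|\,\big|\sqrt\nu-\sqrt{\nu'}\big|.$$
*For the blocks of any discrete black box, $|\sqrt\nu-\sqrt{\mathbb E\nu}|=O_P(1)$.*

*Proof.* Let $e=|\sqrt\nu-\sqrt{\nu'}|$, so that $|\nu_y'-\nu_y|\le2e\sqrt{\nu_y}+e^2$. Insert the maximizer $\tilde\ell_v$ for $\nu$ into the supremum for $\nu'$. The coefficient of $\nu_y'$ is at most $C|v|\sum_{o:B(y,o)>0}|\tilde\ell_v(o)|$ in absolute value. Hence
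$$\|v\|^2_{I(\nu')}\ge\|v\|^2_{I(\nu)}-Ce|v|\,\|v\|_{I(\nu)}-Ce^2|v|^2 .$$
This and the symmetric inequality give the first claim.

Different outputs contribute independently to $\nu_y$. For patterns shorter than $b$, each contribution is Bernoulli. For length $b$, it is binomial with $\lfloor S/b\rfloor$ trials, where $S\sim\mathrm{Poisson}(t_k)$. The Poisson Poincaré inequality, $\operatorname{Var}g(S)\le t_k\mathbb E(g(S+1)-g(S))^2$, gives
$$\operatorname{Var}\lfloor S/b\rfloor\le\mathbb E\big[S\,\mathbf 1\{b\text{ divides }S\}\big]\le b\,\mathbb E\lfloor S/b\rfloor .$$
So $\operatorname{Var}\nu_y\le(b+1)\mathbb E\nu_y$, which proves the second claim. ∎

## B Proof of Calibration

Write $I=I(\nu)$. In case (a), Lemma A.4 gives
$$I_n^{-1/2}\,I\,I_n^{-1/2}\to\mathrm{Id}\quad\text{in probability}.\tag{5}$$
The proof of (a) uses only (5), $\lambda_{\min}(I_n)\to\infty$, and the independence of hiding given the blocks.

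Given the pooled sample and the blocks, $F_o$ is a sum of independent Bernoulli variables with mean $m_o$. For large $M$, with probability close to one,
$$|F_o-m_o|\le M\sqrt{m_o}\ \text{ for all }o,\qquad n/M\le n_l\le Mn\ \text{ for all }l.$$
Steps 1 and 2 concern any sequence of outcomes satisfying these bounds, and constants may depend on $M$.

We may replace the flat prior on $r$ by Lebesgue measure on the positive orthant and the multinomial likelihood by a Poisson one, since the radial integral factors out. The marginal likelihood is then proportional to
$$\mathcal L(\delta)=\int e^{-\mathcal D(rB_a)}dr,\qquad\mathcal D(p)=\sum_o\Big(p_o-F_o+F_o\log\frac{F_o}{p_o}\Big).$$
From $\log x\le x-1$,
$$\big|\sqrt p-\sqrt F\big|^2\le\mathcal D(p)\le\sum_o\frac{(p_o-F_o)^2}{p_o}.\tag{6}$$
The prior density of $\delta$ is bounded. Near zero it is uniformly continuous and bounded below.

**Step 1: bounds on the marginal likelihood.** Put $\mathcal V=\prod_y\sqrt{1+\nu_y}$. We claim that, for a large constant $C_0$,
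$$
\begin{aligned}
\mathcal L(\delta)&\ge c\mathcal V&&\text{if }|\delta|\le c\text{ and }\|\delta\|_I\le1,\\
\mathcal L(\delta)&\le C\mathcal Ve^{-c\|\delta\|_I^2}&&\text{if }|\delta|\le C_0,\\
\mathcal L(\delta)&\le Ce^{-cn}&&\text{if }|\delta|>C_0 .
\end{aligned}\tag{7}
$$

For the first bound, integrate over the box $1\le(r_y-\gamma_y\nu_y)/\sqrt{1+\nu_y}\le2$, of volume $\mathcal V$. By Lemma A.3, $p=rB_a$ satisfies $p_o\ge c(1+m_o)$ and $|p_o-F_o|\le C\sqrt{1+m_o}$ there. So $\mathcal D(p)\le C$.

For the other bounds, let $p=rB_a$ be arbitrary and $d=|\sqrt p-\sqrt m|$. By (6), $\mathcal D(p)\ge d^2/2-C$. Every $\psi\in\mathcal U_a$ has $\sum_op_o\psi(o)=0$, so
$$|\langle1,\psi\rangle|=\Big|\sum_o(p_o-m_o)\psi(o)\Big|\le2d\,\|\psi\|+d^2|\psi|_\infty .\tag{8}$$

If $|\delta|\le C_0$, take $\psi=T_\delta\tilde\ell_\delta$. Then $\|\delta\|_I^2\le C(d\|\delta\|_I+d^2)$, so $d\ge c\|\delta\|_I$. Therefore
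$$e^{-\mathcal D(p)}\le Ce^{-c\|\delta\|_I^2}\prod_y\exp\Big\{-\tfrac14\big(\sqrt{r_yB_a(y,y)}-\sqrt{m_y}\big)^2\Big\}.\tag{9}$$
Here $B_a(y,y)\ge c$, and integration gives the second bound.

If $|\delta|>C_0$, take $\psi=\sum_i\varepsilon_a(o_i)$. Since every $\delta_l>-1$, we have $|\langle1,\psi\rangle|=|\sum_ln_lh_l^*\delta_l|\ge cn|\delta|$. Now (8) gives $d^2\ge cn$. Also $\mathcal D(p)\ge\big(\sqrt{\sum_y r_y}-\sqrt{\sum_o F_o}\big)^2$, so $\int e^{-\mathcal D/2}dr$ is at most polynomial in $n$. This proves the third bound.

**Step 2: local expansion.** Suppose $\lambda_{\min}(I)\to\infty$ and $\|\delta\|_I\le R$ for fixed $R$, so that $|\delta|\to0$. In $\mathcal L(\delta)$ substitute $\gamma r$ for $r$. The Jacobian is $1+o(1)$. Put $p=rB$ and $p'=(\gamma r)B_a$.

We have $p_y'=r_y(1+\chi(y))B(y,y)$ and $\|\chi\|=O(1)$. By (9), both $e^{-\mathcal D(p)}$ and $e^{-\mathcal D(p')}$ are at most $C\exp(-c|\sqrt r-\sqrt\nu|^2)$. So the region $|\sqrt r-\sqrt\nu|>A$ contributes an arbitrarily small multiple of $\mathcal V$ when $A$ is large.

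On the remaining region, $|r_y-\nu_y|=O(\sqrt{1+\nu_y})$ and $|p_o-m_o|=O(\sqrt{1+m_o})$. Write $p_o'=p_o(1+x_o)$. The entries of $\operatorname{diag}(\gamma)B_a$ are those of $B$ times $1+O(|\delta|)$. With Lemma A.3, this gives
$$x_o=O(|\delta|),\qquad p_ox_o=m_o\chi(o)+O\big(|\delta|\sqrt{1+m_o}\big).$$
We claim that, uniformly on this region,
$$p_ox_o-F_o\log(1+x_o)=(p_o-F_o)\chi(o)+\tfrac12m_o\chi(o)^2+o(1).$$
By passing to subsequences, we may assume that $m_o$ is bounded or tends to infinity.

- If $m_o$ is bounded, every term is $O(|\delta|)$.
- If $m_o\to\infty$, then $p_o/m_o\to1$, $F_o/m_o\to1$ and $\sqrt{m_o}\,x_o=\sqrt{m_o}\,\chi(o)+o(1)=O(1)$. The claim follows by expanding the logarithm.

Since $B_a\chi=0$, we also have $\sum_o(p_o-m_o)\chi(o)=(r-\nu)(B-B_a)\chi=o(1)$. Sum over $o$ and replace $\chi$ by $\tilde\ell_\delta$ using Lemma A.3:
$$\mathcal D(p')-\mathcal D(p)=-\delta^\top S+\tfrac12\|\delta\|_I^2+o(1),\qquad\delta^\top S:=\sum_oF_o\,\tilde\ell_\delta(o).$$
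Thus $\mathcal L(\delta)/\mathcal L(0)=\exp(\delta^\top S-\frac12\|\delta\|_I^2+o(1))$, uniformly for $\|\delta\|_I\le R$. The vector $I^{-1/2}S$ is bounded, and (7) controls the tails because $I=O(n)$. Hence the posterior of $\delta$ is within $o(1)$ of $\mathcal N(I^{-1}S,I^{-1})$ in total variation.

**Step 3: from odds to prevalences.** Let $N_l$ be the number of labeled points in class $l$. Draw $Z$ from its posterior, and then independent $G_l'\sim\mathrm{Gamma}(1+Z_l)$ and $G_l\sim\mathrm{Gamma}(1+N_l)$. The marginal posteriors of $a$ and $\pi'$ are the laws of $G'/G$ and $G'/\sum_lG_l'$. Given the data, $G$ and $G'$ are independent.

Put $\xi=G'/(n\mu')-1$, $\kappa=G/(n\mu)-1$ and $\hat\kappa_l=N_l/(n\mu_l)-1$. Then $1+\xi=(1+\delta)(1+\kappa)$, with $\delta=o_P(1)$ and $\kappa=O_P(n^{-1/2})$. So
$$I_n^{1/2}\delta=I_n^{1/2}\xi-I_n^{1/2}\kappa+o_P(1).$$
The posterior of $\sqrt n(\kappa-\hat\kappa)$ is asymptotically $\mathcal N(0,D)$. Dividing characteristic functions shows that the posterior of $I_n^{1/2}(\xi-\hat\xi)$ is asymptotically $\mathcal N(0,I_n^{1/2}\Sigma I_n^{1/2})$, where
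$$\hat\xi=I^{-1}S+\hat\kappa,\qquad\Sigma=I_n^{-1}-D/n .$$
By (4), $D^{1/2}I_nD^{1/2}/n\preceq(1+o(1))\operatorname{diag}(h^*)$. Hence $I_n^{1/2}\Sigma I_n^{1/2}$ has eigenvalues in $[c,1]$. Finally,
$$\pi'-\pi'^*=\frac{J\xi}{1+\xi^\top\pi'^*},$$
and the scalar denominator tends to one. This proves the posterior statement with $\hat\pi'=\pi'^*+J\hat\xi$.

**Step 4: the sampling distribution.** Put $S_l^c=(1-h_l^*)n_l-N_l$. Then
$$\hat\xi=\Big(I^{-1}S-\frac{DS^c}n\Big)+\Big(\frac{n_l-n\rho_l}{n\rho_l}\Big)_{l\in\mathcal Y}.$$
Given the pooled sample and blocks, $(S,S^c)$ is a sum of independent centered block contributions. By the definition of $\tilde\ell_v$,
$$\operatorname{Var}S=\operatorname{Cov}(S,S^c)=I,\qquad\operatorname{Var}S^c=\operatorname{diag}\big(n_lh_l^*(1-h_l^*)\big).$$
Each contribution to $I^{-1/2}S$ is $O(\lambda_{\min}(I)^{-1/2})$, so Lindeberg's theorem applies. On the scale $I_n^{-1/2}$, the first bracket is conditionally asymptotically normal with covariance
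$$I_n^{-1}-2D/n+\operatorname{diag}(h^*/\mu)/n,$$
where we used (5) to make the covariance deterministic. The second bracket is a function of the pooled sample and is asymptotically normal with covariance $\operatorname{diag}((1-h^*)/\mu)/n$. The two covariances add to $\Sigma$, which completes (a).

**Step 5: bounded information.** Let $\lambda_1\le\dots\le\lambda_L$ be the eigenvalues of $I$. In case (b), Lemma A.4 gives $\lambda_1=O_P(1)$.

By (7), the posterior normalizing constant is at least $c\mathcal V\prod_j(1+\lambda_j)^{-1/2}$. A ball of radius $\epsilon$ has unnormalized mass at most $C\mathcal V\epsilon\prod_{j\ge2}(1+\lambda_j)^{-1/2}+Ce^{-cn}$. So every such ball has posterior probability at most $C\epsilon\sqrt{1+\lambda_1}+o(1)$ for $\delta$.

In the representation of Step 3, $a_l=\pi_l'\sum_j\mu_j'/\mu_l+o_P(1)$. A shrinking ball for $\pi'$ therefore corresponds to a shrinking ball for $\delta$, which proves (b). ∎

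## C The Limiting Information

In Appendices C–E we drop the stars from $a^*$ and $h^*$, and write $\varepsilon=\varepsilon_a$.

For a direction $v$, put $g(\eta)=v^\top(h\eta)/a^\top\eta$ and $\beta_l(\eta)=g(\eta)a_l-v_lh_l$. If $Y\sim\eta$ is observed as $O$, direct calculation gives
$$\mathbb E\big[v_Y(\mathbf 1\{O=\,?\}-h_Y)-\beta_Y(\eta)\,\big|\,O\big]=g(\eta)\varepsilon(O),\qquad\mathbb E\,\varepsilon(O)^2=a^\top\eta .\tag{10}$$
In particular, $g(\eta)\varepsilon(O)$ has variance $v^\top i(\eta)v$.

**Lemma C.1.** *Let $G$ be a finite measure on the simplex with total mass $|G|$. With $C$ independent of $s$,*
$$0\preceq s\int i(\eta)\,dG-I\Big(\int\eta^{\otimes s}dG\Big)\preceq C(1+\log s)\,|G|\,\mathrm{Id}.$$

*Proof.* A function $\psi\in\mathcal U$ is uncorrelated with every function of the label pattern. By (10), under the pattern law $\eta^{\otimes s}$ the expression in (1) equals
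$$s\,v^\top i(\eta)v-\mathbb E\Big(\psi-g(\eta)\sum_j\varepsilon(O_j)\Big)^2 .$$
Integrating over $G$ gives the left inequality.

For the right one, take $\psi=\sum_jg(\hat\eta_j)\varepsilon(o_j)\in\mathcal U$. Here $\hat\eta_1$ is arbitrary, and $\hat\eta_j$ is the projection onto the simplex of the unbiased estimator with coordinates $\#\{i<j:o_i=l\}/((j-1)(1-h_l))$. The function $g$ is $C|v|$-Lipschitz, and the summands are martingale differences. So the subtracted term is
$$a^\top\eta\sum_j\mathbb E\big(g(\hat\eta_j)-g(\eta)\big)^2\le C|v|^2\sum_{j\le s}1/j .\qquad∎$$

**Upper bounds in Theorem 2.2.** Let $k_s(t)$ be the expected number of blocks of length $s$ cut from $S\sim\mathrm{Poisson}(t)$ points. The function $k_s(t)/t$ extends continuously to $[0,\infty]$. Therefore
$$\mathcal I_b=\sum_{s\le b}I\Big(\int\frac{k_s(t)}t\,\eta^{\otimes s}\,d\Gamma\Big)$$
is continuous in the profile, and $I_n/n$ is its value at the profile of the $n$th problem.

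Fix $s_0<b$. For $s\le s_0$ we have $0\le k_s(t)-P(S=s)\le P(S>b)\le t/b$. So these terms of $\mathcal I_b$ and $\mathcal I$ differ by at most $C_{s_0}/b$.

By Lemma C.1, the remaining terms of $\mathcal I_b$ are within $C(1+\log s_0)/s_0$ of
$$\int\Big(1-\sum_{s\le s_0}\frac{s\,k_s(t)}t\Big)i(\eta)\,d\Gamma .$$
The same holds for $\mathcal I$, with $P(S=s)$ in place of $k_s(t)$. Letting $b\to\infty$ and then $s_0\to\infty$ shows that $\mathcal I_b\to\mathcal I$ uniformly on compact sets of profiles. In particular $\mathcal I$ is continuous, and the first claim of (b) follows.

Theorem 2.1(a) holds along every sequence in a compact set of profiles on which $\mathcal I_b$ is invertible. It therefore holds uniformly on such a set. Using the posterior median of $u^\top\pi'$ as the estimator, shrinking $U$ and increasing $b$ gives $\mathcal R_u\le u^\top Vu$.

To construct $b_n$, let $\Theta_j$ be the compact set of profiles with all $\mu_l,\mu_l'\in[1/j,j]$ and $\mathcal I\succeq\mathrm{Id}/j$. Choose $b(j)\ge j$ with $\|\mathcal I_{b(j)}^{-1}-\mathcal I^{-1}\|\le1/j$ on $\Theta_j$. Choose increasing $n(j)$ beyond which both approximations in Theorem 2.1(a), for block length $b(j)$, have expected bounded-Lipschitz error at most $1/j$ on $\Theta_j$. Put $b_n=b(j)$ for $n(j)\le n<n(j+1)$. ∎

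**Upper bounds in Theorem 2.3.** After an increasing transformation, the scores lie in $[0,1]$. Given the scores, the pooled labels are independent with some probabilities $\eta_n(\cdot)$, so $\nu$ differs from its conditional mean by $O_P(\sqrt n)$.

Approximate $\eta$ within $\epsilon$ in $L^1(\omega)$ by a continuous simplex-valued function $\tilde\eta$. By convergence in total variation, replacing $\eta_n$ by $\tilde\eta$ changes the conditional mean of $\nu/n$ by $O(\epsilon)+o(1)$ in expectation. For every $\epsilon'>0$, at most $1/\epsilon'$ blocks have diameter above $\epsilon'$. Uniform continuity of $\tilde\eta$ and the law of large numbers now give
$$\frac\nu n\to\nu_\infty=\frac1b\int\eta^{\otimes b}\,d\omega\quad\text{in probability}.$$
By Lemma C.1, $I(\nu_\infty)=\mathcal I_f+O(b^{-1}\log b)$. Linear independence makes $\mathcal I_f$ invertible. So (5) holds with $I_n=nI(\nu_\infty)$ for large $b$, and Appendix B applies. The upper bound on the risk follows because this holds along every convergent sequence. ∎

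## D Proof of the Lower Bounds

Put $\bar u=Ju$. We show that, for every $v$,
$$\mathcal R_u\ge2\bar u^\top v-v^\top\mathcal Iv-\bar u^\top D\bar u .\tag{11}$$
If $\mathcal I$ is invertible, take $v=\mathcal I^{-1}\bar u$.

If $\mathcal I$ is singular, let $v\neq0$ be a null vector. Taking $\psi$ to be a small multiple of $\sum_i\varepsilon(o_i)$ in (1) shows that $\mathbf 1^\top\mathcal I\mathbf 1>0$. So $v$ is not constant and $v^\top Jv>0$. Fixing $u=v$ and then rescaling $v$ in (11) gives $\mathcal R_u=\infty$.

**Step 1: a prior on problems.** The right side of (11) is continuous in the profile. It therefore suffices to treat a dense set of profiles, which we take to consist of two parts.

- A *sparse part* $d\Gamma=t\,d\Lambda$, where $\lambda=t\eta$. Here $\Lambda$ is a finite measure with compact support in $(0,\infty)^L$ that dominates a multiple of Lebesgue measure on some cube.
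- A *dense part* with class intensities $n\eta_l(x)\,\omega(dx)$. Here it is a single output with all $\eta_l>0$, so it has $t=\infty$ in the limit.

For Theorem 2.3, use the same argument with no sparse part, with the $\omega,\eta$ of that theorem, and with $\mathcal I_f$ in place of $\mathcal I$.

Draw $z,\zeta_1,\dots,\zeta_L$ independently from a smooth density $w$ supported on $[-A,A]$, with Fisher information $O(A^{-2})$. Put $\theta=z/\sqrt n$ and fix a bounded function $q$. Construct a problem as follows.

1. Draw the vectors of expected class counts of the sparse outputs from a Poisson process with intensity $n(1+\theta q)\Lambda$. Name these outputs in random order.
2. Give the dense part the class intensities $n\eta_l(1-\theta\beta_l(\eta))\,\omega$.
3. Split the intensities into unlabeled and labeled parts with odds $ae^{\theta v}$.
4. Multiply all labeled intensities of class $l$ by $e^{\zeta_l/\sqrt n}$.

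The result satisfies prior probability shift, with random parameters $\mu_n,\mu_n',\pi_n'$. By the law of large numbers, it lies in any given neighborhood $U$ with probability tending to one.

The vectors $\sqrt n(\mu_n-\mu)$ and $\sqrt n(\mu_n'-\mu')$ are bounded in $L^4$, and the dense part keeps $\mu_n,\mu'_n$ away from zero. With $\pi'^*$ denoting the prevalence at the central profile, Taylor expansion gives
$$X_n:=\sqrt n\,u^\top(\pi_n'-\pi'^*)=z\,\bar u^\top v-\bar u^\top\zeta+\sqrt n\,\bar u^\top D(\mu_n-\mu)+o_{L^2}(1).\tag{12}$$

For any estimator $T$, clip $\sqrt n(T-u^\top\pi'^*)$ to $[-\sqrt M/2,\sqrt M/2]$. Its squared error for $X_n$ is then at most the truncated loss in (3) plus $4X_n^2\mathbf 1\{|X_n|>\sqrt M/2\}$. For fixed $A$, the last term has mean $O(1/M)$. So it suffices to bound the untruncated Bayes risk of bounded estimators.

**Step 2: the information about $z$.** Reveal $\zeta$ and the number of sparse outputs to the estimator. Order the points of each sparse output at random. The numbers of outputs with each observed pattern $o$, including the empty pattern, are sufficient for the sparse part. They are independent Poisson variables.

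At $\theta=0$, $\zeta=0$ their means are $nm_o$. For $o$ of length $s$,
$$m_o=\int p_\lambda(o)\,d\Lambda,\qquad p_\lambda(o)=\frac{e^{-t}}{s!}\,(\lambda^{\otimes s}B)(o).$$
The logarithmic derivative of the mean in $\theta$ is $\dot\ell(o)+\bar q(o)$, where
$$\dot\ell=\nu^{(s)}\dot B_v/m,\qquad\bar q(o)=m_o^{-1}\int q(\lambda)\,p_\lambda(o)\,d\Lambda ,$$
and $\dot\ell=0$ on the empty pattern.

Let $\psi$ be the residual of $\dot\ell$ after projection in $L^2(m)$ onto the closure of all such $\bar q$. It is symmetric in the coordinates of $o$, because $\dot\ell$ and every $\bar q$ are. Orthogonality and Fubini's theorem show that
$$e^t\sum_op_\lambda(o)\psi(o)=\sum_{s\ge0}\frac1{s!}\,\lambda^{\otimes s}B\psi$$
converges absolutely and vanishes for $\Lambda$-almost every $\lambda$.

This is a power series in $\lambda$ that vanishes almost everywhere on a cube, so all its coefficients are zero. Since $B\psi$ is symmetric, $B\psi=0$ for every length. By (1),
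$$\|\psi\|^2=2\langle\dot\ell,\psi\rangle-\|\psi\|^2\le\sum_{s\ge1}v^\top I(\nu^{(s)})v .$$
Choose $q$ with $\|\dot\ell+\bar q\|^2\le\|\psi\|^2+\epsilon$.

By (10), the dense part contributes $\int v^\top i(\eta)v\,d\omega$. The Fisher information is continuous in $(\theta,\zeta/\sqrt n)$, since scores are $O(1+s)$ and the mass of length $s$ is at most $C^{s+1}/s!$. So the Fisher information about $z$ is at most $v^\top\mathcal Iv+\epsilon+o(1)$, uniformly over the prior.

**Step 3: from $z$ to the prevalence.** Put
$$W=\sqrt n\,(T-u^\top\pi_n'),\qquad R_l=\frac{N_l-n\mu_{n,l}}{\sqrt n\,\mu_l}.$$
The statistic
$$T'=\sqrt n\,(T-u^\top\pi'^*)+\bar u^\top\zeta-\sum_l\bar u_l\frac{N_l-n\mu_l}{\sqrt n\,\mu_l}$$
depends only on the data and $\zeta$. By (12), $T'-z\,\bar u^\top v=W-\bar u^\top R+o_{L^2}(1)$.

The van Trees inequality bounds the Bayes risk for $kz$ below by $k^2$ divided by the sum of the average Fisher information and the prior information (Gill and Levit, 1995). Applying it conditionally on $\zeta$, and using $k^2/x\ge2k-x$, gives
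$$\mathbb E(W-\bar u^\top R)^2\ge2\bar u^\top v-v^\top\mathcal Iv-\epsilon-O(A^{-2})-o(1).$$

Given the problem, the $N_l$ are independent Poisson variables, so $\mathbb E(\bar u^\top R)^2\to\bar u^\top D\bar u$.

It remains to bound the cross term. Given $z$ and the sparse intensities, $\pi_n'$ does not depend on $\zeta$, and the score for $\zeta_l$ is $\mu_lR_l$. Integration by parts gives
$$\mu_l\,|\mathbb E\,WR_l|=\Big|\mathbb E\,W\frac{w'(\zeta_l)}{w(\zeta_l)}\Big|\le\frac CA(\mathbb EW^2)^{1/2}.$$
Consequently,
$$(1+A^{-1})\,\mathbb EW^2\ge2\bar u^\top v-v^\top\mathcal Iv-\bar u^\top D\bar u-\epsilon-O(A^{-1})-o(1).$$
Let $n\to\infty$, $M\to\infty$, $A\to\infty$ and $\epsilon\to0$, in this order. This proves (11). ∎

## E Proofs for the Examples

**Proof of Proposition 3.1.** Integrate out $\pi'$ and $\varphi$. Given all other labels, an unlabeled point with output $k$ has class $l$ with probability proportional to
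$$\frac{1+Z_l^-}{K\alpha_n+N_l+Z_l^-}\,\big(\alpha_n+n^-_{lk}\big).$$
Here $n_{lk}$ counts labeled and imputed points of class $l$ with output $k$, and the superscript excludes the point itself.

Suppose the posterior is consistent. Since $\pi'\mid Z\sim\mathrm{Dirichlet}(1+Z)$, both $Z_l/n$ tend to one in probability. The first factors for the two classes then have ratio tending to one.

Let $W$ be the number of points with output $0$ imputed to class 2. This output has about $2n$ points, of which about $n$ are unlabeled. Summing the conditional probabilities gives $\mathbb EW\le\frac12(\alpha_n+\mathbb EW)+o(n)$, so $\mathbb EW=o(n)$.

There are also about $e^{-2}n$ unlabeled points whose output occurs only once in the pooled sample. Each is imputed to class 1 with probability tending to $1/2$. Hence $\liminf\mathbb EZ_1/n\ge1+e^{-2}/2$, a contradiction. ∎

**Proof of Proposition 3.2.** Here $h=(1/2,1/2)$, and only constant label patterns occur. By symmetry, $v=(1,-1)$ is an eigenvector of $\mathcal I$.

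The orthogonal complement of $\mathcal U$ consists of the conditional expectations, given $o$, of functions of $y$. So for each length $s$, the value of (1) is the least second moment of the observed score after adding one constant per class. By symmetry the constants are opposite, and the fully hidden pattern contributes zero.

Let $j\sim\mathrm{Binomial}(s,1/2)$ be the number of visible labels. The information per output with $s$ points is then
$$P(j\ge1)\operatorname{Var}(j\mid j\ge1)=\frac s4\Big(1-\frac s{2^s-1}\Big).$$
The output of a typical point has $1+\mathrm{Poisson}(t)$ points, and $\rho_l=2$. So the eigenvalue is $e(t)/2$. Apply Theorem 2.2 with $D=\mathrm{Id}$ and $Ju=(1/4,-1/4)$. ∎

**Proof of Proposition 3.3.** Put $x=hv$. On pairs, use $\psi=\varepsilon(o_1)g(o_2)\in\mathcal U$, where $g(l)=x_l/(1-h_l)$ and $g(?)=0$. With weights $\mathbb E\nu$,
$$(\mathbb E\nu)\dot B_v\psi=\sum_kk_2(t_k)\,(x^\top\eta_k)^2,\qquad\|\psi\|^2\le Cn|x|^2 .$$
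Since $k_2(t)\ge ct^2/(1+t)$, the Cauchy–Schwarz inequality gives
$$\sum_kk_2(t_k)(x^\top\eta_k)^2\ge c\,\frac{\big(\sum_kt_k|x^\top\eta_k|\big)^2}{\sum_k(1+t_k)}\ge c\,\frac{n^2\|\varphi^\top(\rho x)\|_1^2}{n+K}\ge c\,\frac{n^2|x|^2}{n+K}.$$
Optimizing over multiples of $\psi$ in (1) yields $v^\top I_nv\ge c\,n^3|v|^2/(n+K)^2$. ∎
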